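# How much can neglected wavelet correlations improve multisample non-parametric regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A baseline signal in a Besov class $B^s_{p,q}$, $s>1/p$, is to be estimated from $N$ curves sampled at $M$ points. If the noise is diagonal in a wavelet basis, with variances of order one, the $L_2$ minimax risk is of order $(MN)^{-s/(2s+1)}$ plus a grid term. We determine how much smaller it can be when the off-diagonal terms are kept. The noise has a known law. It is a stationary Gaussian sequence whose partial sums have linearly growing variance, multiplied by a positive function of smoothness $\alpha<s$. For $p<\infty$, the smallest possible value of the first term is of order $\min\{(MN)^{-s/(2s+1)},M^{\alpha-s}\}$. For $2\le p<\infty$ it is attained by a fixed heteroscedastic moving average, and it can be faster than $M^{-1/2}$ with a single curve. Stationary noise allows no gain when $p<\infty$. When $p=\infty$ and $N\le M^b$ with $b<2s$, the largest gain under stationary noise is exactly of order $(\log M)^{1/(4s+2)}$. The extremal spectrum is built from the Bohnenblust–Hille inequality.

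**Keywords.** Multisample regression; minimax risk; Besov class; correlated noise; lacunary spectrum.

## 1 Introduction

Replicated curves, such as mass spectra, carry noise that is correlated and whose intensity varies along the curve. A convenient way of handling it is to move to the wavelet domain, give each coefficient its own variance, and treat the coefficients as independent (Antoniadis and Sapatinas, 2007). In this framework, Giacofci, Lambert-Lacroix and Picard (2018) gave the lower bound
$$(MN)^{-s/(2s+1)}+M^{-s'},\qquad s'=s-(1/p-1/2)_+, \tag{1}$$
for the $L_2$ risk of estimating the baseline, together with a thresholding estimator aimed at this rate. They point out that the effect of discarding the off-diagonal covariances is not controlled. Their lower bound is proved by passing to independent errors of equal variance. That step is harmless when the covariance dominates a fixed multiple of the identity, but the covariance of the actual noise need not do so.

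For independent errors, (1) is the exact rate (DeVore et al., 2025; see also Cai and Yuan, 2011). For dependent errors, Hall and Hart (1990), Wang (1996) and Schmidt-Hieber (2014) treat covariances with regular decay, such as fractional noise. Johnstone and Silverman (1997) and von Sachs and MacGibbon (2000) analyse thresholding under stationary and locally stationary noise. The oracle lower bound of Johnstone and Silverman involves the conditional variance of each coefficient given all the others, which can be far below its variance. To our knowledge, it was not known how far correlations can lower (1) while local averages remain as noisy as under white noise.

In this work we answer this question for heteroscedastic multiples of stationary Gaussian noise. We prove a lower bound that requires no spectral density, and we construct noises that attain it. For $p<\infty$ the gain can be polynomial, and its size is set by the smoothness of the standard deviation and the mesh of the grid. For stationary noise a gain is possible only when $p=\infty$, where it is a precise power of $\log M$. In our two main examples, deleting the off-diagonal Haar covariances brings the rate back to (1).

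Section 2 gives the model and the bounds. Section 3 describes the extremal noises and the estimators that cancel them. Section 4 contains a worked example and the limits of the results. All proofs are in the Appendix.

## 2 Correlated heteroscedastic model and theoretical properties

### 2.1 Functional model

Let $M=2^J$ and $t_l=l/M$ for $0\le l<M$. The data are
$$Y_i(t_l)=\mu(t_l)+a(t_l)\,\xi_{il},\qquad i=1,\dots,N.$$
Here $a$ is deterministic, and the sequences $(\xi_{il})_{l\in\mathbb Z}$ are independent copies of a centred stationary Gaussian sequence $\xi$. Let $F$ be its spectral measure on $[-1/2,1/2]$, and put
$$\Phi(x)=F([-x,x]),\qquad V_n=\operatorname{Var}(\xi_1+\dots+\xi_n).$$

### 2.2 Minimax approach

Fix $1\le p,q\le\infty$, $s>1/p$ and $R=\lfloor s\rfloor+1$. With $\omega_R$ the modulus of smoothness of order $R$ on $[0,1]$, let
$$\|f\|_{spq}=\|f\|_p+\big\|\big(2^{js}\omega_R(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$
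This norm is equivalent to the usual wavelet norm. The class $\mathcal F$ consists of the continuous functions with $\|\mu\|_{spq}\le L$. We write
$$\mathcal R=\inf_{\hat\mu}\sup_{\mu\in\mathcal F}\mathbb E\|\hat\mu-\mu\|_2,\qquad r=(MN)^{-s/(2s+1)}.$$
The estimator may depend on $a$ and $F$, so that $\mathcal R$ measures the difficulty of one given noise. Two conditions are used, with $\kappa\ge1$ and $0<\alpha<s$:

- **(V)** $\kappa^{-1}n\le V_n\le\kappa n$ for $1\le n\le M$.
- **(A)** $a\ge\kappa^{-1}$ and $\|a\|_{\alpha\infty\infty}\le\kappa$.

Condition (V) says that local averages of $\xi$ have the same order as those of white noise. Throughout, $c,C>0$ do not depend on $M$ or $N$, and $M$ is larger than such a constant.

### 2.3 Lower bound for the minimax risk

**Theorem 2.1.** *Assume (V) and (A). Let $\ell=1$ if $p<\infty$ and $\ell=\log M$ if $p=\infty$. Then, for all $N\ge1$,*
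$$\mathcal R\ \ge\ c\Big[M^{-s'}+\min\big\{r\,\ell^{-1/(4s+2)},\ M^{\alpha-s}\ell^{-1/2}\big\}\Big].$$
*The constant depends only on $s,p,q,L,\alpha$ and $\kappa$.*

For $p<\infty$, the bound (1) therefore holds as soon as
$$\alpha\ge\alpha^*:=\frac{2s^2}{2s+1}.$$
When $a\equiv1$ we may take $\alpha>\alpha^*$, and the second entry of the minimum disappears for every $p$.

The proof uses a Gaussian prior, as in Pinsker (1980) and Juditsky and Nemirovski (2018). Here the prior is a copy of the low-frequency part of the noise, so no covariance has to be inverted.

### 2.4 Upper bounds for the minimax risk

We first record that correlations cannot make the rate worse under mild conditions. This is a routine adaptation of Delyon and Juditsky (1996) and DeVore et al. (2025).

**Proposition 2.2.** *Assume (V) and $|a|\le\kappa$. Assume also that $a$ is $\kappa$-Lipschitz or that $F$ has a density bounded by $\kappa$. Then $\mathcal R\le C(r+M^{-s'})$.*

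For $p<\infty$, (1) is thus the exact rate under every stationary noise satisfying (V). The next two theorems show that both losses in Theorem 2.1 are real.

**Theorem 2.3.** *Let $0<\alpha<s$. The bound*
$$\mathcal R\le C\big[M^{-s'}+\min\{r,M^{\alpha-s}\}\big] \tag{2}$$
*holds in the following two cases.*

*(i) For $p\ge2$ and any integer $k\ge s^2/\alpha-1/2$, it holds for a moving average $\xi$ of order $k$ and a function $a$ that satisfy (V) and (A) and do not depend on $M$ or $N$.*

*(ii) For any $p\ge1$, it holds for a pair $(a,\xi)$ that may depend on $M$ and $N$ and satisfies (V) and (A) with $\kappa$ depending only on $\alpha$.*

*In both cases (2) is the exact order of $\mathcal R$ when $p<\infty$.*

So for $p<\infty$ and fixed $N$, the rate (1) is a lower bound for all admissible noises if and only if $\alpha\ge\alpha^*$.

**Theorem 2.4.** *Let $p=\infty$ and $a\equiv1$. There is a stationary Gaussian sequence $\xi$, depending only on $s$, which is a one-sided infinite moving average and satisfies $V_n/n\to1$, with the following property. For every $b<2s$, uniformly over $1\le N\le M^b$,*
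$$\mathcal R\asymp (MN)^{-s/(2s+1)}(\log M)^{-1/(4s+2)}.$$

By Theorem 2.1, no stationary noise satisfying (V) gives a smaller order. The restriction on $N$ excludes little, since the grid term dominates once $N\ge M^{2s}$.

## 3 Noise-cancelling strategies

We write $e(x)=\exp(2\pi\mathrm ix)$, and $(\eta_l)$ denotes standard Gaussian white noise. The average curve $\bar Y$ is sufficient and has the law of $\mu+N^{-1/2}a\xi$ on the grid.

### 3.1 Heteroscedastic noise

For Theorem 2.3(i), put $\vartheta=(1-2^{-\alpha})/2$ and
$$\xi_l=2^{-k}\sum_{u=0}^k\binom ku\eta_{l-u},\qquad \frac1{a(t)}=1+\vartheta\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jt). \tag{3}$$
The spectral density $\cos^{2k}(\pi\omega)$ vanishes at frequency $1/2$. On the grid, $1/a$ contains the term $\vartheta_J(-1)^l$, where $\vartheta_J=\vartheta2^{-(J-1)\alpha}$. Division by $a$ therefore places a faint copy of $\mu$ at the frequency where there is no noise. We recover it by smoothing
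$$Z_l=\frac{(-1)^l\,\bar Y(t_l)}{\vartheta_J\,a(t_l)}. \tag{4}$$
This is the principle of the lock-in amplifier.

For Theorem 2.3(ii), let $\zeta_0,\zeta_m,\zeta_m'$ be independent standard normal variables, and take
$$a(t)=1+\tfrac12M^{-\alpha}\cos(\pi Mt),\qquad \xi_l=\frac{\zeta_0}{\sqrt M}+\sum_{m=3}^J2^{-m/2}\Big(\zeta_m\cos\frac{2\pi l}{2^m}+\zeta'_m\sin\frac{2\pi l}{2^m}\Big). \tag{5}$$
This noise lies in a subspace of small dimension and is removed by an $\ell_1$ fit.

### 3.2 Stationary noise

The logarithm in Theorem 2.1 comes from the ratio between the supremum and the standard deviation of a Gaussian prior. To show that no other prior avoids it, we choose frequencies for which every well-spread linear combination has a large supremum.

Fix an integer $d>1/(2s)$. For $m\ge3$, let
$$h_m=\Big\lceil\frac m{16sd}\Big\rceil,\quad Q_m=4^{dh_m},\quad P_m=2^mQ_m^2,\quad \Lambda_m=\Big\{\sum_{j=0}^{d-1}4^{jh_m+u_j}:0\le u_j<h_m\Big\}.$$
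The $P_m$ are strictly increasing powers of two, and $P_m\asymp2^{m(4s+1)/(4s)}$.

Cut the octave $[2^{-m},2^{1-m})$ into $h_m^d$ equal half-open cells, one for each $\lambda\in\Lambda_m$. A cell has length $2^{-m}h_m^{-d}\ge Q_m/P_m$, so it contains a frequency $\omega_{m\lambda}$ with
$$P_m\omega_{m\lambda}\in\lambda+\tfrac14+Q_m\mathbb Z. \tag{6}$$
Let $c_{m\lambda}(\cdot)$ be independent circular complex stationary Gaussian sequences, independent of $\eta$. Each has variance $2^{-m}h_m^{-d}$ and spectrum uniform on $[-2^{-m^2},2^{-m^2}]$. The noise of Theorem 2.4 is
$$\xi_l=\eta_l-\eta_{l-1}+\sum_{m\ge3}\sum_{\lambda\in\Lambda_m}2\operatorname{Re}\big[c_{m\lambda}(l)\,e(\omega_{m\lambda}l)\big]. \tag{7}$$
The estimator isolates each octave near the critical scale and fits its amplitudes in the supremum norm. It then subtracts the fitted noise and smooths what remains.

## 4 A worked example and the scope of the results

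Take $s=2$, $p=2$, $\alpha=5/4$ and $k=3$ in (3). The standard deviation is continuously differentiable and lies between two positive constants, and errors more than three steps apart are independent. One curve gives the risk $M^{-3/4}$, whereas (1) gives $M^{-2/5}$. The risk then keeps the same order until $N$ reaches $M^{7/8}$, after which it follows (1).

These gains are due entirely to the off-diagonal terms. For the noises (3) and (7), all orthonormal Haar coefficients have variances between two positive constants (Section 5.6). Keeping only these variances gives a covariance between $cI$ and $CI$, for which the rate is (1).

The results have three limits.

- Adding white measurement error of fixed variance restores the lower bound (1). The examples therefore do not contradict the diagonal model with variances bounded below.
- Our estimators use the law of the noise, and we make no claim about adaptation to it.
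- For $p<2$, the noise attaining (2) depends on $M$. For $p=\infty$ and non-constant $a$, our bounds can differ by a factor $\sqrt{\log M}$.

## 5 Appendix

### 5.1 Preliminaries

For a grid vector $x$, put $|x|_u=(M^{-1}\sum_l|x_l|^u)^{1/u}$, $\Delta_wx_l=x_{l+w}-x_l$ and $\Delta=\Delta_1$. Norms of differences are taken over the indices where they are defined. Ties between minimisers are broken by least Euclidean norm.

**(P1)** If $\|f\|_p\le\delta$ and $\|f^{(R)}\|_p\le\delta n^R$ with $n\ge1$, then $\|f\|_{spq}\le C\delta n^s$. This follows from $\omega_R(f,t)_p\le\delta\min\{2^R,(nt)^R\}$.

**(P2)** Let $\epsilon_I$ be the uniform distance on $I$ from $\mu\in\mathcal F$ to the polynomials of degree less than $R$. For non-overlapping intervals $I\subset[0,1]$ of length $\delta$,
$$\|(\epsilon_I)\|_{\ell_p}\le C\delta^{s-1/p}.$$
To see this, bisect each interval $j$ times and let $T_j$ be a best piecewise polynomial approximation in $L_p$. Whitney's theorem, summed over the pieces, gives $\|\mu-T_j\|_p\le C(2^{-j}\delta)^s$ on their union (DeVore and Lorentz, 1993, Chapters 6 and 12). Then apply Minkowski's inequality to
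$$\epsilon_I\le C\sum_{j\ge0}(2^{-j}\delta)^{-1/p}\|T_{j+1}-T_j\|_{L_p(I)}.$$

In particular, $\|\mu\|_\infty\le C$ and $(\delta\sum\epsilon_I^2)^{1/2}\le C\delta^{s'}$. Splitting the intervals $[t_l,t_{l+R}]$ into $R$ non-overlapping families gives
$$|\Delta^R\mu|_1\le CM^{-s},\qquad|\Delta^R\mu|_2\le CM^{-s'}. \tag{8}$$

**(P3)** Let $K$ be a power of two with $2^R\le K\le M$. Let $S_Kx$ be the least squares fit to $x$ by polynomials of degree less than $R$ on the dyadic intervals containing $K$ grid points. For such polynomials, the supremum, the normalised $L_2$ norm and the normalised discrete $\ell_2$ norm are equivalent, uniformly in $K$. They also control the total variation. With (P2), this gives
$$\|S_Kx\|_2\le C|x|_2,\qquad\|S_K\mu-\mu\|_2\le C(K/M)^{s'}.$$

**(P4)** Suppose that all partial sums of a centred sequence $y$ in a block have standard deviation at most $\sigma$. By Abel summation, $\sum w_ly_l$ has standard deviation at most $\sigma(\max|w_l|+\sum|\Delta w_l|)$.

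### 5.2 Proof of Theorem 2.1

*Step 1: the grid term.* Let $\chi\neq0$ be smooth and supported in $(0,1)$. Take $\mu_1(t)=cM^{1/p-s}\chi(Mt)$ if $p<2$, and $\mu_1(t)=cM^{-s}\sum_l\chi(Mt-l)$ otherwise. By (P1), $\mu_1\in\mathcal F$. It vanishes on the grid and has $L_2$ norm of order $M^{-s'}$. Since it cannot be distinguished from $0$, we get $\mathcal R\ge cM^{-s'}$.

*Step 2: a smooth interpolant of $a$.* Extend $a$ to $B^\alpha_{\infty,\infty}(\mathbb R)$ and take its Littlewood–Paley decomposition $a=\sum_{j\ge0}a_j$. Thus $\|a_j^{(u)}\|_\infty\le C2^{j(u-\alpha)}$ for $u\le R$.

Let $\chi_0$ be smooth and supported in $(-1/2,1/2)$, with $\chi_0(0)=1$. Add to $a_J$ the function
$$\sum_l\Big(\sum_{j>J}a_j(t_l)\Big)\chi_0(Mt-l).$$
The derivative bounds are preserved. The function $\tilde a=\sum_{j\le J}a_j$ now equals $a$ on the grid, and $\|\tilde a-a\|_\infty\le CM^{-\alpha}$ on $[0,1]$. In particular $\|\tilde a\|_2\ge c$.

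*Step 3: the prior.* Fix $1\le n\le M/2$ and put $v=\Phi(n/M)$. Let $G$ be the centred stationary Gaussian process with covariance
$$\int_{|\omega|\le n/M}\cos(2\pi M\omega t)\,dF(\omega).$$
Then $\xi_l=G(t_l)+\xi_l'$ in law, with $\xi'$ independent of $G$.

Since $\operatorname{Var}G^{(u)}(t)\le(2\pi n)^{2u}v$, we have $\mathbb E\|G^{(u)}\|_w\le C\sqrt{wv}\,n^u$ for $1\le w<\infty$ and $u\le R+1$. When $p=\infty$, combine this with
$$\|f\|_\infty\le n^{1/w}\big(\|f\|_w+\|f'\|_w/n\big),\qquad w=\log M.$$
In all cases, $W=\sum_{u\le R}n^{-u}\|G^{(u)}\|_p$ satisfies $\mathbb EW\le C\sqrt{v\ell}$. Leibniz's rule and (P1) give
$$\|\tilde aG\|_{spq}\le CW\sum_{j\le J}2^{-j\alpha}(n+2^j)^s\le CW(n^s+M^{s-\alpha}).$$

Let $f_0,f_1,f_2$ be independent copies of $N^{-1/2}\tilde aG$, independent of $\xi'$. Put
$$\theta=\min\Big\{1,\ \frac{c_0\sqrt{N/(v\ell)}}{n^s+M^{s-\alpha}}\Big\}.$$
For $c_0$ small, Markov's inequality shows that the event $\mathcal E=\{\theta f_0\in\mathcal F,\ \theta f_1\in\mathcal F\}$ has probability at least $11/12$.

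*Step 4: exchanging signal and noise.* The vector
$$\theta f_0+\theta f_1+\sqrt{1-\theta^2}\,f_2+N^{-1/2}a\xi'$$
has, given $f_0$, the law of $\bar Y$ under $\mu=\theta f_0$. The same holds with $f_1$ in place of $f_0$. Hence, with $D=\|f_0-f_1\|_2$, the triangle inequality gives
$$2\mathcal R\ge\theta\,\mathbb E[D\mathbf 1_{\mathcal E}].$$
By Gaussianity, $\mathbb ED^4\le3(\mathbb ED^2)^2$, so Hölder's inequality gives $\mathbb ED\ge(\mathbb ED^2/3)^{1/2}$. By Cauchy–Schwarz, $\mathbb E[D\mathbf 1_{\mathcal E^c}]\le(\mathbb ED^2/12)^{1/2}$. Since $\mathbb ED^2=2v\|\tilde a\|_2^2/N$, we obtain, with no assumption on $F$,
$$\mathcal R\ge c\min\Big\{\sqrt{\Phi(n/M)/N},\ \frac{\ell^{-1/2}}{n^s+M^{s-\alpha}}\Big\}. \tag{9}$$

*Step 5: use of (V).* We have
$$V_u=\int\frac{\sin^2(\pi u\omega)}{\sin^2(\pi\omega)}\,dF(\omega).$$
The integrand is at least $(2u/\pi)^2$ for $|\omega|\le1/(2u)$. Taking $u=\lfloor1/(2x)\rfloor$ gives $\Phi(x)\le\pi^2\kappa x$ for $1/M\le x\le1/2$, and this bound extends trivially to $x>1/2$.

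The integrand is also at most $\min\{u^2,1/(4\omega^2)\}$. Summing over dyadic shells gives
$$u/\kappa\le u^2\Phi(x)+\pi^2\kappa/x,\qquad u\le M.$$
With $u=\lceil2\pi^2\kappa^2/x\rceil$, we get $\Phi(x)\ge cx$ for $2\pi^2\kappa^2/M\le x\le1/2$.

Now take $n=(MN/\ell)^{1/(2s+1)}$, so that
$$\sqrt{n/(MN)}=\ell^{-1/2}n^{-s}=r\ell^{-1/(4s+2)}.$$
If $n\le M/2$, apply (9). Otherwise this quantity is at most $CM^{-s'}$, and Step 1 suffices. ∎

### 5.3 Proof of Proposition 2.2

By embedding, we may assume $p\le2$. Use the discrete orthonormal multiscale basis of piecewise polynomials of Alpert (1993), down to blocks of $2^R$ points. At level $j$ it has $R$ functions on each dyadic interval $I$ of length $2^{-j}$. They are orthogonal to the polynomials of degree less than $R$, and their supremum and total variation are at most $C2^{j/2}$.

The corresponding coefficients of $\mu$ are bounded by $2^{-j/2}\epsilon_I$, so (P2) gives $\|\beta_j\|_p\le C2^{-j(s+1/2-1/p)}$. The noise in every coefficient has variance at most $\sigma^2=C/(MN)$. This follows from (P4) if $a$ is Lipschitz, and from the spectral bound otherwise.

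Choose $2^{j_0}\asymp(MN)^{1/(2s+1)}$. Keep the global polynomial and the levels $j\le j_0$, and soft-threshold the other levels at $\lambda_j=2\sigma\sqrt{j-j_0}$. A coefficient $\beta$ with noise $z$ is then estimated with error at most
$$\min\{|\beta|,2\lambda_j\}+(|z|-\lambda_j)_+.$$
The total mean squared error of the coefficients is at most
$$C2^{j_0}\sigma^2+C\sum_{j>j_0}\big(\lambda_j^{2-p}\|\beta_j\|_p^p+2^j\sigma^2e^{-2(j-j_0)}\big)\le Cr^2.$$
By (P3), the remaining approximation error is at most $CM^{-s'}$. ∎

### 5.4 Proof of Theorem 2.3

The last assertion follows from Theorem 2.1, so only (2) needs proof.

**Case (i).** The lacunary series in (3) belongs to $B^\alpha_{\infty,\infty}$ and takes values in $[1/2,3/2]$. This space is stable under composition with smooth functions, so (A) holds. Each $V_n$ is positive and $V_n/n\to1$, so (V) holds. Proposition 2.2 gives $\mathcal R\le C(r+M^{-s})$. It remains to prove $\mathcal R\le CM^{\alpha-s}$.

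On the grid, all terms of $1/a$ other than $\vartheta_J(-1)^l$ have frequencies in $[-1/4,1/4]$. Hence (4) reads
$$Z_l=\mu(t_l)+\vartheta_J^{-1}\sum_\omega w_\omega e(\omega l)\mu(t_l)+\vartheta_J^{-1}N^{-1/2}(-1)^l\xi_l, \tag{10}$$
where $\omega\in[1/4,3/4]$ and $\sum|w_\omega|\le3/2$.

Take a power of two $K\asymp M^{\alpha/s}$ and a smooth nonzero weight $\chi\ge0$ supported in $[1/4,3/4]$. On each dyadic interval $I$ with $K$ grid points, indexed by $l_I+u$ for $0\le u<K$, fit a polynomial of degree less than $R$ to $Z$ by least squares with weights $\chi(u/K)$.

The normalised Gram matrix converges to an invertible matrix. The fit therefore reproduces polynomials, and the fit of any vector $x$ is bounded on $I$ by
$$C\max_{j<R}\Big|K^{-1}\sum_u\chi_j(u/K)\,x_{l_I+u}\Big|,\qquad\chi_j(y)=y^j\chi(y). \tag{11}$$
We treat the three terms of (10) in turn.

*First term.* Its fit differs from $\mu$ on $I$ by at most $C\epsilon_I$. The $L_2$ error is at most $C(K/M)^s\le CM^{\alpha-s}$.

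*Second term.* For a finitely supported sequence $f$ and any integer $D$, summation by parts gives
$$\sum_ue(\omega u)f_u=(e(-\omega)-1)^{-D}\sum_ue(\omega u)\Delta^Df_u,$$
and here $|e(-\omega)-1|\ge\sqrt2$. Apply this to $f_u=\chi_j(u/K)\mu(t_{l_I+u})$ and expand by the discrete Leibniz rule.

The terms with fewer than $R$ differences on $\mu$ are $O(K^{R-D})$. The others are bounded by sums of neighbouring values of $|\Delta^R\mu|$, with all indices inside $I$. So for $x_l=e(\omega l)\mu(t_l)$, the quantity (11) is at most
$$CK^{R-D}+CK^{-1}\sum_{t_l,\,t_{l+R}\in I}|\Delta^R\mu(t_l)|.$$
Choose $D\ge R+s^2/\alpha$. By Cauchy–Schwarz and (8), the $L_2$ norm of the fit is at most $CM^{-s}$. The second term thus contributes at most $C\vartheta_J^{-1}M^{-s}\le CM^{\alpha-s}$.

*Third term.* The sequence $(-1)^l\xi_l$ is $2^{-k}$ times a $k$th difference of white noise. Moving the differences onto $\chi_j$ shows that each average in (11) has variance at most $CK^{-2k-1}$. The contribution is at most $CM^\alpha K^{-k-1/2}$, which is at most $CM^{\alpha-s}$ because $k+1/2\ge s^2/\alpha$.

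**Case (ii).** If $r<M^{\alpha-s}$, use white noise and Proposition 2.2. Otherwise use (5). Condition (A) follows from (P1), applied with smoothness $\alpha$. Moreover,
$$V_n=\frac{n^2}M+\sum_{m=3}^J2^{-m}\frac{\sin^2(\pi n2^{-m})}{\sin^2(\pi2^{-m})}\le n+\sum_m2^{-m}\min\{n^2,4^m\}\le Cn.$$
If $16n\le M$, the term with $8n\le2^m<16n$ is at least $cn$. Otherwise $n^2/M\ge n/16$. So (V) holds.

Let $\mathcal W$ be the span of the constant, the sines and the cosines in (5). Zygmund's inequality for lacunary series states that $\|g\|_4\le C\|g\|_2$ for trigonometric polynomials with frequencies in $\{0\}\cup\{\pm2^j\}$. For $g\in\mathcal W$, the polynomial $g^4$ has degree at most $M/2$, so the inequality also holds for the grid norms.

The spaces $\mathcal W$ and $(-1)^l\mathcal W$ are orthogonal, so the inequality extends to their sum. By Hölder's inequality,
$$|x|_2\le C|x|_1\qquad\text{for }x\in\mathcal W+(-1)^l\mathcal W. \tag{12}$$

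Let $\hat y$ minimise $|\Delta^Ry|_1$ over $y\in\bar Y+a\mathcal W$, and set $\hat\mu=S_{2^R}\hat y$. The samples of $\mu$ are feasible. Hence $f=\hat y-\mu$ equals $ag$ for some $g\in\mathcal W$, and (8) gives $|\Delta^Rf|_1\le CM^{-s}$.

Let $x$ be the cyclic $R$th difference of $f=g+\frac12M^{-\alpha}(-1)^lg$. It belongs to the space in (12). Its $R$ additional entries contribute at most $(R/M)^{1/2}|x|_2$ to $|x|_1$, so (12) gives $|x|_2\le CM^{-s}$.

The frequencies of $(-1)^lg$ lie in $[3/8,5/8]$, where $|e(\omega)-1|\ge1$. By orthogonality, $|x|_2\ge\frac12M^{-\alpha}|g|_2$. Thus $|f|_2\le CM^{\alpha-s}$, and (P3) gives
$$\|\hat\mu-\mu\|_2\le C(M^{\alpha-s}+M^{-s'}).\qquad∎$$

### 5.5 Proof of Theorem 2.4

Put $p_d=2d/(d+1)$. The inequality of Bohnenblust and Hille (1931) states that the $\ell_{p_d}$ norm of the coefficients of a complex $d$-linear form is at most $C_d$ times its supremum over vectors with entries in the unit disc. The constant does not depend on the number of variables. The following consequence is a finite version of the construction of $p$-Sidon sets by Edwards and Ross (1974) and Johnson and Woodward (1974).

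**Lemma 5.1.** *For all $m$ and all $\gamma\in\mathbb C^{\Lambda_m}$,*
$$\|\gamma\|_{p_d}\le2^dC_d\max_{0\le t<Q_m}\Big|\sum_\lambda\gamma_\lambda e(\lambda t/Q_m)\Big|.$$

*Proof.* Write $h=h_m$ and $Q=Q_m$. For $|z_v|\le1$, consider the nonnegative Riesz product
$$\mathcal K(t)=\prod_{0\le v<dh}\big(1+\operatorname{Re}[z_ve(-4^vt/Q)]\big).$$
The sums $\sum\varepsilon_v4^v$ with $\varepsilon_v\in\{-1,0,1\}$ are distinct modulo $Q$. So $\mathcal K$ has mean one over $0\le t<Q$. For $\lambda=\sum_j4^{jh+u_j}$, the mean of $\mathcal K(t)e(\lambda t/Q)$ is $2^{-d}\prod_jz_{jh+u_j}$. The $d$-linear form with coefficients $\gamma$ is therefore bounded by $2^d$ times the stated maximum. ∎

*Step 1: the noise is admissible.* The measure $F$ has a density that is at least $4\sin^2(\pi\omega)$. Its logarithm is integrable, so $\xi$ is a one-sided moving average by Kolmogorov's criterion.

Each cell contributes a spectral mass equal to its length, located within $2^{-m^2}$ of the cell. The relative length $h_m^{-d}$ of the cells tends to zero, and the differenced white noise contributes $O(x^3)$ to $\Phi(x)$. Hence $\Phi(x)\sim2x$ as $x\to0$, and the measures $nF(\cdot/n)$ converge vaguely to Lebesgue measure.

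In the integral for $V_n/n$, the range $|\omega|>T/n$ contributes at most $C/T$. It follows that
$$V_n/n\to\int_{\mathbb R}\frac{\sin^2(\pi x)}{(\pi x)^2}\,dx=1.$$
So (V) holds, and Theorem 2.1 gives the lower bound.

*Step 2: the scales.* Put
$$n=(MN/J)^{1/(2s+1)},\quad m_*=\lfloor\log_2(M/n)\rfloor,\quad\rho^2=2^{-m_*}/N,$$
$$\nu=\lceil(\log_2J)/(2s)\rceil,\quad m_1=m_*-2\nu.$$
Then $\rho\asymp J^{-1/2}n^{-s}\asymp r(\log M)^{-1/(4s+2)}$, so our aim is $\mathcal R\le C\rho$. Since $1\le N\le M^b$ with $b<2s$,
$$cJ\le m_*\le\frac{2s}{2s+1}J+\log_2J.$$

Split the noise in $\bar Y$ into three parts.

- The *high part* consists of the differenced white noise and the octaves $m<m_*/2$.
- The *low part* consists of the octaves with $8P_m>M$. Its variance is at most $CM^{-4s/(4s+1)}/N\le C\rho^2M^{-c}$.
- The *middle part* consists of the other octaves. These include every $m\in[m_1,m_*]$.

In the middle part, replace $N^{-1/2}c_{m\lambda}(l)$ by the constant amplitude $\gamma_{m\lambda}=N^{-1/2}c_{m\lambda}(0)$. At any grid point, the resulting error has variance at most $CM^22^{-m_*^2/4}/N\le C\rho^2/M$. We call it the freezing error.

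*Step 3: isolating an octave.* Fix $m=m_*-i$ with $0\le i\le2\nu$, and put $w=2^{m-2}$. Let $H$ be $\Delta_w^R$ composed with the forward average of $w$ consecutive values. Its transfer function is
$$\hat H(\omega)=\frac{(e(w\omega)-1)^{R+1}}{w(e(\omega)-1)}.$$
Thus $|\hat H|\ge c$ on $[2^{-m},2^{1-m})$, and $|\hat H(\omega)|\le C\min\{1,2^{-m}/|\omega|\}$ everywhere. Since $p=\infty$,
$$\max_l|(H\mu)_l|\le C(2^m/M)^s\le C2^{-is}\rho\sqrt J. \tag{13}$$

With $U=M/(2P_m)$, define
$$X_l=\frac1U\sum_{u=0}^{U-1}e(-u/4)\,(H\bar Y)_{l+uP_m},\qquad0\le l<P_m.$$
Only observed values are used. This average multiplies the frequency $\omega$ by
$$U^{-1}\sum_ue\big(u(P_m\omega-\tfrac14)\big).$$
For a middle frequency $\omega=\pm\omega_{m'\lambda}$, (6) shows that $U(P_m\omega-1/4)$ is an integer. The multiplier is then one if $P_m\omega\in1/4+\mathbb Z$, and zero otherwise.

By (6), the number $P_m\omega_{m'\lambda}$ has reduced denominator $4$ only when $m'=m$. In that case only the plus sign gives the residue $1/4$. Hence
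$$X_l=\sum_{\lambda\in\Lambda_m}\hat H(\omega_{m\lambda})\,\gamma_{m\lambda}\,e(\omega_{m\lambda}l)+b_l+z_l. \tag{14}$$
Here $b$ is deterministic and obeys the bound (13). The centred Gaussian vector $z$ comes from the high part, the low part and the freezing error.

After filtering, the high part has variance at most
$$\frac CN\Big(2^{-2m}+\sum_{m'<m_*/2}2^{-m'}2^{2(m'-m)}\Big)\le C\rho^22^{4\nu-m_*/2}.$$
So $\mathbb E|z_l|^2\le C\rho^2M^{-c}$, and the Gaussian maximal inequality gives $\mathbb E\max_l|z_l|^2\le CJ\rho^2M^{-c}$. Since $2^{-is}\ge c/J$, the quantity $B=\max_l|b_l+z_l|$ satisfies
$$\mathbb EB^2\le C2^{-2is}\rho^2J. \tag{15}$$

*Step 4: estimating the amplitudes.* Let $\tilde\gamma$ be the vector of amplitudes for which the sum in (14) is closest to $X$ in the supremum norm. The fitted sum and the true sum differ by at most $2B$ at every $l$.

At $l=tP_m/Q_m$, (6) gives $e(\omega_{m\lambda}l)=e(\lambda t/Q_m)\,e(t/(4Q_m))$. Lemma 5.1 and $|\hat H|\ge c$ therefore yield
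$$\|\tilde\gamma-\gamma_m\|_{p_d}\le CB.$$

Each amplitude has variance $\sigma^2=2^i\rho^2h_m^{-d}$. Put $T^2=2(i+1)\sigma^2$, and let $\hat\gamma_\lambda$ be the projection of $\tilde\gamma_\lambda$ onto the disc of radius $T$. Projection is a contraction, so
$$|\hat\gamma_\lambda-\gamma_{m\lambda}|\le\min\{|\tilde\gamma_\lambda-\gamma_{m\lambda}|,2T\}+(|\gamma_{m\lambda}|-T)_+.$$
Since $|\gamma_{m\lambda}|^2$ is exponentially distributed, the last term has second moment at most $\sigma^2e^{-T^2/\sigma^2}$. Using (15), we obtain
$$\begin{aligned}\mathbb E\|\hat\gamma-\gamma_m\|_2^2&\le CT^{2-p_d}\,\mathbb EB^{p_d}+2h_m^d\sigma^2e^{-2i}\\&\le C\rho^2\Big(\frac J{h_m}\Big)^{\frac d{d+1}}\Big[(i+1)2^{-i(2sd-1)}\Big]^{\frac1{d+1}}+2\rho^22^ie^{-2i}\\&\le C\rho^22^{-ci}.\end{aligned} \tag{16}$$
The last line uses $h_m\ge cJ$ and $2sd>1$.

*Step 5: subtracting and smoothing.* For each $m\in[m_1,m_*]$, let
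$$\hat x_m(l)=2\operatorname{Re}\sum_\lambda\hat\gamma_\lambda e(\omega_{m\lambda}l),$$
with the amplitudes of Step 4. Define
$$\hat\mu=S_K\Big(\bar Y-\sum_{m=m_1}^{m_*}\hat x_m\Big),\qquad K=2^{m_*-\nu}.$$
By (P3), the error has four contributions.

1. The bias is at most $C(K/M)^s\le C2^{-\nu s}n^{-s}\le C\rho$.
2. The octaves $m>m_*$ and the freezing errors have variance at most $C\rho^2$ at each point, so they contribute at most $C\rho$.
3. The frequencies $\pm\omega_{m\lambda}$ of an estimated octave are distinct multiples of $1/M$. By Parseval's identity and (16), these octaves contribute at most $C\rho\sum_i2^{-ci/2}\le C\rho$.
4. The differenced white noise and the octaves $m<m_1$ have partial sums of variance at most $CN^{-1}(1+\sum_{m<m_1}2^m)\le C2^{m_1}/N$. By (P4), their fit has mean square at most $C2^{m_1}/(NK^2)=C\rho^2$.

Hence $\mathbb E\|\hat\mu-\mu\|_2\le C\rho$, uniformly over $\mathcal F$. ∎

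### 5.6 Haar variances of the examples

For (7), a unit Haar vector on $2n$ points gives the variance $(4V_n-V_{2n})/(2n)$. This tends to one, and it is positive for each $n$ because the spectral density is positive almost everywhere. The scaling coefficient has variance $V_M/M\to1$.

For (3), all these variances are at most $4$. Let $x$ be a unit Haar vector on $2n$ points multiplied by $a$, and recall that $a\ge2/3$. The variance of $\sum x_l\xi_l$ is
$$\sum_u\Big(2^{-k}\sum_v\binom kvx_{u+v}\Big)^2.$$
If $n\ge2k$, at least $n$ of the windows lie within one half of the support, and together they contribute at least $2/9$. If $n<2k$, the window starting at the last point of the support contributes at least $4^{-k}/(9k)$. The scaling coefficient is treated in the same way.
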